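\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rE}{\mathcal{E}}
\newcommand{\rP}{\mathcal{P}}
\newcommand{\rC}{\mathcal{C}}
\newcommand{\rT}{\mathcal{T}}
\newcommand{\con}{\mathbb{X}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bZ}{\overline{Z}}
\newcommand{\mean}{\mathbf{M}}
\newcommand{\bmean}{\overline{\mathbf{M}}}
\newcommand{\brho}{\overline{\rho}}
\newcommand{\pM}{p_{\mathcal{M}}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\law}{Law}

\title{A short proof of the mean-field limit estimate for consensus-based optimization in multiplayer games}
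\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} Huang and Warnett \cite{HW} proved a quantitative mean-field limit for a consensus-based particle method that computes Nash equilibria. We give a short, self-contained proof of a stronger statement. The error in the consensus point is bounded, for every particle configuration, by the errors in three ordinary averages. The classical coupling argument then needs no exceptional event, no moment bound for the interacting particles that is uniform in their number $N$, and no theorem on moments of ratios. It yields the Monte Carlo rate $N^{-1/2}$ in the whole range of parameters of \cite{HW}, and under weaker moment assumptions. Well-posedness follows from the same lemmas.

\section{Introduction}

\subsection{CBO for multiplayer games}

Consensus-based optimization (CBO) \cite{PTTM,CCTT} minimizes a function without using its derivatives. A cloud of noisy particles is attracted to a weighted average of their positions, in which particles of low cost count most. Chenchene, Huang and Qiu \cite{CHQ} adapted the method to games with $M$ players. Player $m\in[M]:=\{1,\dots,M\}$ chooses $x_m\in\RR^d$ and pays $\rE_m(x_m;x_{-m})$, where $x_{-m}\in\RR^{(M-1)d}$ lists the choices of the others. One looks for a Nash equilibrium, that is, a point $x^*$ at which each $x_m^*$ minimizes $\rE_m(\,\cdot\,;x^*_{-m})$.

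Fix $\alpha,\lambda,\sigma>0$ and a globally Lipschitz map $D:\RR^d\to\RR^{d\times d}$. The consensus point of a distribution $\rho$ of strategies for player $m$, against the opposing strategies $y$, is
\[
\con_\alpha^m(\rho,y):=\frac{\int_{\RR^d}x\,e^{-\alpha\rE_m(x;y)}\diff\rho(x)}{\int_{\RR^d}e^{-\alpha\rE_m(x;y)}\diff\rho(x)} .
\]
The algorithm runs $N$ particles per player, driven by independent Brownian motions $B^{m,i}$:
\begin{equation}\label{eq:cbo}\tag{CBO}
\diff X_t^{m,i}=-\lambda(X_t^{m,i}-u_t^m)\diff t+\sigma D(X_t^{m,i}-u_t^m)\diff B_t^{m,i},
\qquad u_t^m:=\con_\alpha^m(\rho_t^{m,N},\mean_t^{-m}).
\end{equation}
Here $\rho_t^{m,N}:=\frac1N\sum_i\delta_{X_t^{m,i}}$, $\mean_t^j:=\frac1N\sum_iX_t^{j,i}$ and $\mean_t^{-m}:=(\mean_t^j)_{j\ne m}$. The mean-field equation is
\begin{equation}\label{eq:mf}\tag{MF CBO}
\diff\bX_t^{m}=-\lambda(\bX_t^{m}-\bar u_t^m)\diff t+\sigma D(\bX_t^{m}-\bar u_t^m)\diff B_t^{m,1},
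\qquad \bar u_t^m:=\con_\alpha^m(\brho_t^{m},\bmean_t^{-m}),
\end{equation}
with $\brho_t^m:=\law(\bX_t^m)$ and $\bmean_t^j:=\EE[\bX_t^j]$.

\subsection{Motivation}

The convergence to equilibrium shown in \cite{CHQ} concerns \eqref{eq:mf}. Transferring it to the algorithm requires a bound on the distance between the two systems. The standard tool is synchronous coupling \cite{Szn}, and the obstacle is that the consensus point is a quotient which is not globally Lipschitz in the measure. For a single cost function, mean-field limits were obtained on compact hypersurfaces in \cite{FHPS}, without a rate in \cite{HQ}, and on an event of large probability in \cite{FKR}. Gerber, Hoffmann and Vaes \cite{GHV} proved an unconditional estimate with an algebraic rate, which Huang and Warnett \cite{HW} extended to games. These two papers are the closest to ours. Estimates that are uniform in time, such as \cite{BEZ,GHKV}, need further hypotheses and are not considered here.

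The proofs in \cite{GHV,HW} have four ingredients. A Wasserstein stability estimate compares the consensus of the particles with that of their independent mean-field copies, provided the copies have a bounded empirical moment. An excursion estimate shows that this proviso rarely fails. Moment bounds for the interacting system, uniform in $N$, control the event where it does. Finally, a theorem of Doukhan and Lang \cite{DL} on moments of ratios compares the consensus of the copies with that of their law. With only finitely many moments, the exceptional event can slow the rate. The later works \cite{HW2,Haug} build on the same scheme and arrive at exponents of the same form.

We compare the particles directly with the mean-field law. This law is deterministic, so its moments are always under control. A Wasserstein estimate would be too weak for this comparison, since empirical measures converge slowly in high dimension. Lemma \ref{lem:stab} shows that it is enough to compare three integrals: the numerator of the consensus, its denominator, and the first absolute moment. For costs that grow at infinity, all three integrands are globally Lipschitz, and what remains is the textbook coupling argument. Bounded costs take one additional step, which is one-dimensional.

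\subsection{Main results}

Our standing assumptions are those of \cite{HW}. For every $m\in[M]$ and all $z,\bar z\in\RR^d\times\RR^{(M-1)d}$ we require:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $|\rE_m(z)-\rE_m(\bar z)|\le C(1+|z|+|\bar z|)^s\,|z-\bar z|$, with constants $C>0$ and $s\ge0$;
\item\label{A2} $\frac1c(|z|^\ell-G)\le\rE_m(z)\le c\,(|z|^\ell+G)$, with constants $c,G>0$ and $\ell\ge0$.
\end{enumerate}
Thus $\ell=0$ means that the costs are bounded. As in \cite{GHV,HW}, let
\[
\pM:=\begin{cases}2+s&\text{if }\ell=0,\\ 1&\text{if }\ell>0.\end{cases}
\]
The first two theorems are \cite[Theorems 1.1 and 1.2]{HW}. We reprove them so that the main result relies on no earlier work on CBO.

\begin{theorem}[Well-posedness of \eqref{eq:cbo}]\label{thm:cbo}
Assume \ref{A1} and \ref{A2}. For any initial values independent of the Brownian motions, \eqref{eq:cbo} has a unique continuous strong solution.
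\end{theorem}

\begin{theorem}[Well-posedness of \eqref{eq:mf}]\label{thm:mf}
Assume \ref{A1} and \ref{A2}, and let $T>0$ and $p\ge2\vee\pM$. For any initial values in $L^p$ independent of the Brownian motions, \eqref{eq:mf} has a unique continuous strong solution on $[0,T]$. For each $m$, we have $\EE\sup_{t\le T}|\bX_t^m|^p<\infty$, and $t\mapsto\bar u_t^m$ is continuous, hence bounded.
\end{theorem}

The two systems are coupled as follows. For each $m$, let $X_0^{m,1},\dots,X_0^{m,N}$ be i.i.d.\ with law $\rho_0^m$, the family of all initial values being independent of the Brownian motions. Let $\bX^{m,i}$ be the copy of $\bX^m$ that starts from $X_0^{m,i}$ and is driven by $B^{m,i}$. Then $\bX^{m,1},\dots,\bX^{m,N}$ are i.i.d.

\begin{theorem}[Mean-field limit of \eqref{eq:cbo}]\label{thm:main}
Assume \ref{A1} and \ref{A2}. Let $q>2\vee\pM$ and $\rho_0^1,\dots,\rho_0^M\in\rP_q(\RR^d)$. For every $p\in(0,q)$ and $T>0$ there is a constant $C$ such that, for all $N\ge1$,
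\[
\max_{m\in[M],\,i\in[N]}\Big(\EE\sup_{t\le T}\big|X_t^{m,i}-\bX_t^{m,i}\big|^p\Big)^{1/p}\le CN^{-1/2}.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 1.3]{HW}, which assumes $q\ge4\vee2\pM$ and $p\le q/2$ and gives the bound $CN^{-\gamma}$ with
\[
\gamma=\min\Big\{\frac12,\ \frac{q-p}{2p^2},\ \frac{q-(2\vee\pM)}{2(2\vee\pM)^2}\Big\}\le\frac12 .
\]
For example, $\gamma=1/4$ when $\ell>0$, $p=2$ and $q=4$. Our proof also applies to $M=1$, where it improves \cite[Remark 2.7]{GHV} in the same way. The exponent $1/2$ is optimal in general, since constant costs and $D=0$ give $X_t^{m,i}-\bX_t^{m,i}=(1-e^{-\lambda t})(\mean_0^m-\bmean_0^m)$.
\end{remark}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\xi\|_p:=(\EE|\xi|^p)^{1/p}$ and $\mu[f]:=\int f\diff\mu$. The set $\rP_p$ consists of the probability measures with finite $p$th moment. Constants $C$ may change from line to line and depend on the data of the problem and on $p,q,T$, but never on $N$ or $t$. Constants $C_R$ may also depend on $R$. A solution of an SDE is a continuous adapted process for which all integrals and expectations in the equation exist and the equation holds.

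Besides basic SDE theory, including the Burkholder--Davis--Gundy (BDG) inequality \cite{Mao}, we use the Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT} in the following form. For $p\ge2$ and i.i.d.\ random vectors $\xi_i\in L^p$,
\begin{equation}\label{eq:MZ}
\Big\|\frac1N\sum_{i=1}^N\xi_i-\EE\xi_1\Big\|_p\le CN^{-1/2}\|\xi_1\|_p ,
\end{equation}
where $C$ depends only on $p$ and the dimension.

\subsection{Paper structure}

Section \ref{sec:lemmas} contains the lemmas. Theorems \ref{thm:cbo}, \ref{thm:mf} and \ref{thm:main} are deduced in Sections \ref{sec:cbo}, \ref{sec:mf} and \ref{sec:main}. A reader who takes the existence of the mean-field process for granted can skip Section \ref{sec:mf}.

\section{Necessary Lemmas}\label{sec:lemmas}

Fix a player $m$. For $z=(x,y)\in\RR^d\times\RR^{(M-1)d}$ and $\mu\in\rP_1(\RR^{Md})$, put
\[
w(z):=e^{-\alpha\rE_m(z)},\qquad
\con(\mu):=\frac{\mu[xw]}{\mu[w]},\qquad
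\Phi(z):=\big(x\,w(z),\ w(z),\ |z|\big).
\]
Then $\con_\alpha^m(\rho,y)=\con(\rho\otimes\delta_y)$; we borrow this way of absorbing the opponents from \cite{HW}. By \ref{A2}, the weight $w$ is bounded above, so $|\Phi(z)|\le C(1+|z|)$.

\subsection{Stability estimate for the weighted mean}

Linear growth of the consensus is known from \cite{CCTT,GHV}. Here is a direct proof.

\begin{lemma}\label{lem:growth}
For all $\mu\in\rP_1(\RR^{Md})$ we have $|\con(\mu)|\le C(1+\mu[|z|])$.
\end{lemma}

\begin{proof}
If $\ell=0$, then $w$ lies between two positive constants and the claim is clear. Let $\ell>0$, put $r:=1+\mu[|z|]$, and define $K$ by $K^\ell-G=c^2(2^\ell+G)$. Since $r\ge1$, \ref{A2} gives
\[
\rE_m(z')\le c\,r^\ell(2^\ell+G)=\tfrac1c\,r^\ell(K^\ell-G)\le\rE_m(z)
\qquad\text{whenever }|z'|\le2r,\ |z|\ge Kr .
\]
By Markov's inequality, the ball $\{|z'|\le2r\}$ has $\mu$-measure at least $1/2$. Hence $w(z)\le2\mu[w]$ for $|z|\ge Kr$. Splitting the numerator at $|z|=Kr$ gives $|\con(\mu)|\le Kr+2\mu[|z|]$.
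\end{proof}

The next lemma is the heart of the argument. As in \cite[Corollary 3.3]{GHV}, only one of the two measures is subject to a moment bound, but the Wasserstein distance is replaced by a single vector of integrals. The identity \eqref{eq:ratio} is familiar from the analysis of ratio estimators and importance sampling \cite{DL,APSS}.

\begin{lemma}\label{lem:stab}
For all $\mu,\nu\in\rP_1(\RR^{Md})$ with $\nu[|z|]\le R$,
\[
|\con(\mu)-\con(\nu)|\le C_R\,\big|\mu[\Phi]-\nu[\Phi]\big| .
\]
\end{lemma}

\begin{proof}
Let $\varepsilon:=|\mu[\Phi]-\nu[\Phi]|$. By the definition of $\con$,
\begin{equation}\label{eq:ratio}
\nu[w]\,\big(\con(\mu)-\con(\nu)\big)=\big(\mu[xw]-\nu[xw]\big)-\con(\mu)\,\big(\mu[w]-\nu[w]\big).
\end{equation}
Since $\mu[|z|]\le R+\varepsilon$, Lemma \ref{lem:growth} bounds the norm of the right-hand side by
\[
\varepsilon+C(1+R+\varepsilon)\min\{\varepsilon,\sup w\}\le C_R\,\varepsilon .
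\]
On the left, $\nu[w]\ge\frac12\min_{|z|\le2R}w(z)>0$ by Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:phi}
If $\ell>0$, then $\Phi$ is globally Lipschitz. If $\ell=0$ and $p\ge\pM$, then
\[
|\Phi(z)-\Phi(\bar z)|\le Ch+C\min\{a,\,a^{p-1}h\},\qquad\text{where } h:=|z-\bar z|,\quad a:=1+|\bar z| .
\]
\end{lemma}

\begin{proof}
The component $|z|$ is Lipschitz. By \ref{A1} and \ref{A2}, the components $w$ and $xw$ are locally Lipschitz, with derivatives bounded almost everywhere by $C(1+|z|)^{s+1}e^{-\alpha|z|^\ell/c}$. For $\ell>0$ this function is bounded.

For $\ell=0$, we have $|w(z)-w(\bar z)|\le C\min\{1,a^sh\}$. Indeed, $w$ is bounded, which gives the first bound, and also the second if $h\ge1$. If $h\le1$, the second follows from \ref{A1}, because $1+|z|+|\bar z|\le2a$. Now use $|xw(z)-\bar xw(\bar z)|\le h\,w(z)+a\,|w(z)-w(\bar z)|$, together with $a\ge1$ and $s+1\le p-1$.
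\end{proof}

\subsection{Convergence of the weighted mean for perturbed i.i.d.\ samples}

\begin{lemma}\label{lem:sample}
Let $2\vee\pM\le p<q$. Let $\bZ_1,\dots,\bZ_N$ be i.i.d.\ in $\RR^{Md}$ with law $\nu$ and $\|\bZ_1\|_q\le R$. For arbitrary random vectors $Z_1,\dots,Z_N$ on the same probability space, with empirical measure $\mu_N:=\frac1N\sum_i\delta_{Z_i}$,
\[
\|\con(\mu_N)-\con(\nu)\|_p\le C_R\Big(\max_i\|Z_i-\bZ_i\|_p+N^{-1/2}\Big).
\]
\end{lemma}

\begin{proof}
Put $h_i:=|Z_i-\bZ_i|$ and $\eta:=(\frac1N\sum_ih_i^p)^{1/p}$, so that $\frac1N\sum_ih_i\le\eta$ and $\|\eta\|_p\le\max_i\|h_i\|_p$. Lemma \ref{lem:stab} gives, for every outcome,
\[
|\con(\mu_N)-\con(\nu)|\le\frac{C_R}N\sum_{i=1}^N|\Phi(Z_i)-\Phi(\bZ_i)|+C_R\Big|\frac1N\sum_{i=1}^N\Phi(\bZ_i)-\nu[\Phi]\Big| .
\]
By \eqref{eq:MZ}, the second term has $L^p$ norm at most $C_RN^{-1/2}$. If $\ell>0$, the first term is at most $C_R\,\eta$ by Lemma \ref{lem:phi}, and the proof is complete.

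\smallskip
\underline{\it Bounded costs.} If $\ell=0$, Lemma \ref{lem:phi} leaves us to estimate
\[
S:=\frac1N\sum_{i=1}^N\min\{a_i,\,a_i^{p-1}h_i\},\qquad a_i:=1+|\bZ_i| .
\]
Let $H_N(r):=\frac1N\sum_i\mathbf 1_{\{a_i>r\}}$ and $H(r):=\PP(a_1>r)$. We claim that, for every outcome,
\begin{equation}\label{eq:S}
S\le\big(1+\EE[a_1^p]\big)\,\eta+p\int_0^\infty|H_N(r)-H(r)|\diff r .
\end{equation}
We may assume $\eta>0$, as otherwise $S=0$. Young's inequality gives $a_i^{p-1}h_i\le\eta a_i^p+\eta^{1-p}h_i^p$. With $f(r):=\min\{r,\eta r^p\}$, it follows that
\[
S\le\eta+\frac1N\sum_{i=1}^Nf(a_i)=\eta+\int_0^\infty f'H\diff r+\int_0^\infty f'\,(H_N-H)\diff r .
\]
Since $0\le f'(r)\le p\min\{\eta r^{p-1},1\}$ almost everywhere and $\int_0^\infty pr^{p-1}H\diff r=\EE[a_1^p]$, this proves \eqref{eq:S}.

Now take $L^p$ norms in \eqref{eq:S}. We have $\EE[a_1^p]\le(1+R)^p$. Minkowski's inequality and \eqref{eq:MZ} give
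\[
\Big\|\int_0^\infty|H_N-H|\diff r\Big\|_p\le CN^{-1/2}\int_0^\infty H(r)^{1/p}\diff r\le C_RN^{-1/2},
\]
because $H(r)\le\min\{1,(1+R)^qr^{-q}\}$ and $q>p$.
\end{proof}

The integral in \eqref{eq:S} is the Kantorovich distance between the empirical and true laws of the scalars $a_i$. Estimating it pointwise in $r$, as above, is classical; see \cite{BL}.

\subsection{The dynamics with a prescribed consensus}

Both systems consist of equations of the form
\begin{equation}\label{eq:lin}
\diff Y_t=-\lambda(Y_t-v_t)\diff t+\sigma D(Y_t-v_t)\diff B_t,\qquad t\in[0,T],
\end{equation}
with a progressively measurable input $v$. We record the usual estimates for this Lipschitz SDE.

\begin{lemma}\label{lem:sde}
Let $p\ge2$ and let $Y$ solve \eqref{eq:lin}.
\begin{enumerate}[label=(\roman*)]
\item If $Y'$ solves \eqref{eq:lin} with input $v'$, the same Brownian motion and the same initial value, then
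\[
\EE\sup_{r\le t}|Y_r-Y'_r|^p\le C\int_0^t\EE|v_r-v'_r|^p\diff r\qquad\text{for all }t\le T.
\]
\item If $v$ is deterministic and $Y_0\in L^p$, then $\EE\sup_{t\le T}|Y_t|^p<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\diff V=b\diff t+\Sigma\diff B$ with $V_0\in L^p$, $|b|\le C(|V|+g)$ and $|\Sigma|\le C(|V|+k)$. Apply the BDG, H\"older and Gr\"onwall inequalities to $V$ stopped when $|V|\ge n$, and let $n\to\infty$. This gives
\[
\EE\sup_{r\le t}|V_r|^p\le C\,\EE\Big[|V_0|^p+\Big(\int_0^tg_r\diff r\Big)^p+\Big(\int_0^tk_r^2\diff r\Big)^{p/2}\Big].
\]
For (i), take $V=Y-Y'$ and $g=k=|v-v'|$, and use H\"older's inequality. For (ii), take $V=Y$, $g=|v|$ and $k=|D(-v)|$. The two integrals are then deterministic. They are finite because the integrals in \eqref{eq:lin} exist, $D$ is Lipschitz and each path of $Y$ is bounded.
\end{proof}

\section{Proof of Theorem \ref{thm:cbo}}\label{sec:cbo}

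The point $u^m$ is a convex combination of $X^{m,1},\dots,X^{m,N}$. By \ref{A1}, its coefficients are locally Lipschitz functions of the positions of all particles. Thus \eqref{eq:cbo} is an SDE in $\RR^{MNd}$ whose coefficients are locally Lipschitz and of linear growth. Such an equation has a unique global strong solution for any initial value independent of the noise \cite[Theorem 3.5]{Kha}. \qed

\smallskip
For any SDE of this type and any $p\ge2$, an initial value in $L^p$ gives a solution whose supremum over $[0,T]$ is in $L^p$ \cite[Section 2.4]{Mao}. We shall use this only to know that certain expectations are finite for each fixed $N$.

\section{Proof of Theorem \ref{thm:mf}}\label{sec:mf}

We use the map on consensus trajectories from \cite{CCTT}, whose fixed point is found in \cite{CCTT,GHV,HW} by the Leray--Schauder theorem. Baldi \cite{Bal} showed, for one species, that a contraction argument suffices after a cut-off in the measure variable. We use an invariant set in place of the cut-off.

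\smallskip
\underline{\it Consensus of a random vector.} For $U=(U^1,\dots,U^M)\in L^p$, let
\[
\rC(U):=\big(\con_\alpha^m(\law(U^m),\EE[U^{-m}])\big)_{m\in[M]} .
\]
Its $m$th component is $\con(\law(Z))$ with $Z=(U^m,\EE[U^{-m}])$. In both cases of Lemma \ref{lem:phi} we have $|\Phi(z)-\Phi(\bar z)|\le C(1+|\bar z|)^{p-1}|z-\bar z|$. Lemmas \ref{lem:growth} and \ref{lem:stab} and H\"older's inequality therefore give
\begin{equation}\label{eq:C}
|\rC(U)|\le C(1+\|U\|_p),\qquad
|\rC(U)-\rC(V)|\le C_R\|U-V\|_p\quad\text{if }\|V\|_p\le R .
\end{equation}

\smallskip
\underline{\it Existence.} For $v\in C^0([0,T],\RR^{Md})$, let $Y^v$ be the process whose $m$th component solves the Lipschitz SDE \eqref{eq:lin} with input $v^m$, noise $B^{m,1}$ and initial value $\bX_0^m$. Set $(\rT v)_t:=\rC(Y_t^v)$. By Lemma \ref{lem:sde}(ii) and dominated convergence, $t\mapsto Y_t^v$ is continuous in $L^p$. Hence $\rT v$ is continuous by \eqref{eq:C}. Comparing $Y^v$ with $Y^0$ through Lemma \ref{lem:sde}(i), and using \eqref{eq:C}, we find $K>0$ independent of $v$ with
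\[
\|Y_t^v\|_p^p+|(\rT v)_t|^p\le K\Big(1+\int_0^t|v_r|^p\diff r\Big).
\]
It follows that $\rT$ maps the nonempty closed set $\Lambda:=\{v:|v_t|^p\le Ke^{Kt}\text{ for all }t\le T\}$ into itself, and that $\|Y_t^v\|_p^p\le Ke^{KT}$ for $v\in\Lambda$. By \eqref{eq:C} and Lemma \ref{lem:sde}(i), there is then $L>0$ such that
\[
|(\rT v)_t-(\rT v')_t|^p\le L\int_0^t|v_r-v'_r|^p\diff r\qquad\text{for all }v,v'\in\Lambda .
\]
Thus $\rT$ contracts $\Lambda$ by the factor $2^{-1/p}$ in the norm $\sup_{t\le T}e^{-2Lt/p}|v_t|$. Its fixed point $\bar u$ is continuous, and $\bX:=Y^{\bar u}$ solves \eqref{eq:mf}.

\smallskip
\underline{\it Moments and uniqueness.} The input of any solution of \eqref{eq:mf} is deterministic, so Lemma \ref{lem:sde}(ii) gives the moment bound. For two solutions $Y,Y'$ with the same data, \eqref{eq:C} and Lemma \ref{lem:sde}(i) then give $\EE|Y_t-Y'_t|^p\le C\int_0^t\EE|Y_r-Y'_r|^p\diff r$. By Gr\"onwall's inequality and continuity, $Y=Y'$. \qed

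\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Since $\|\cdot\|_p$ increases with $p$, we may assume $2\vee\pM\le p<q$. Lemma \ref{lem:sde}(ii), with exponent $q$, shows that $\sup_{t\le T}|\bX_t^m|\in L^q$ for every $m$. Together with the last paragraph of Section \ref{sec:cbo}, this shows that
\[
e(t):=\max_{m,i}\Big\|\sup_{r\le t}|X_r^{m,i}-\bX_r^{m,i}|\Big\|_p
\]
is bounded on $[0,T]$ for each $N$.

\smallskip
\underline{\it Error in the consensus.} Fix $t\le T$. By the triangle inequality and \eqref{eq:MZ}, for every $j\in[M]$,
\[
\|\mean_t^j-\bmean_t^j\|_p\le e(t)+\Big\|\frac1N\sum_{i=1}^N\bX_t^{j,i}-\EE[\bX_t^j]\Big\|_p\le e(t)+CN^{-1/2}.
\]
Fix $m$ and put
\[
Z_i:=(X_t^{m,i},\mean_t^{-m}),\qquad\bZ_i:=(\bX_t^{m,i},\bmean_t^{-m}),
\]
so that $\|Z_i-\bZ_i\|_p\le Me(t)+CN^{-1/2}$. As $\bmean_t$ is deterministic, the $\bZ_i$ are i.i.d., and $\|\bZ_1\|_q\le R$ for some $R$ independent of $t$ and $N$. In the notation of Lemma \ref{lem:sample} we have $\con(\mu_N)=u_t^m$ and $\con(\nu)=\bar u_t^m$. That lemma therefore gives
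\[
\|u_t^m-\bar u_t^m\|_p\le C\big(e(t)+N^{-1/2}\big).
\]

\smallskip
\underline{\it Mean-field limit.} The processes $X^{m,i}$ and $\bX^{m,i}$ solve \eqref{eq:lin} with inputs $u^m$ and $\bar u^m$, the same noise and the same initial value. By Lemma \ref{lem:sde}(i),
\[
e(t)^p\le C\int_0^t\big(e(r)^p+N^{-p/2}\big)\diff r\qquad\text{for all }t\le T.
\]
Gr\"onwall's inequality gives $e(T)\le CN^{-1/2}$. \qed

\end{document}
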